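# One Transformer Block Needs Polynomially More Width Than Three on Random Languages with $\sqrt2<\beta<\sqrt3$

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the width that a four-head transformer needs to predict the last token of a depth-two Random Language Model. The vocabulary size $V$ tends to infinity, and at sparsity $\beta<2$ each symbol effectively uses $V^m$ rules, with $m=2-\beta^2/2$. For $\sqrt2<\beta<\sqrt3$, with high probability, a single block with arbitrary real weights needs width $V^{3m/2-o(1)}$ to close any fixed fraction of the gap between the sibling and full-context entropies. Three blocks close all but a vanishing fraction of this gap at polynomially smaller width, and so do two when $\sqrt{8/3}<\beta<\sqrt3$. With a number of blocks depending only on $\beta$, width $V^{(1+m)/2+o(1)}$ suffices. Throughout $\sqrt2<\beta\le\sqrt3$, this exponent is optimal for networks of fixed depth with $V^{o(1)}$-bit weights. For $\beta\ge2$, one block of width $V^{o(1)}$ comes within $o(1)$ of the full-context entropy. The lower bounds apply to every training procedure, and the upper bounds are constructions.

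| $\beta$ | Sibling entropy, one block (sufficient) | Full context, one block (necessary) | Full context, three blocks (sufficient) | Full context, best fixed depth (exact) |
|---|---|---|---|---|
| $(\sqrt2,\sqrt3)$ | $m$ | $\frac{3m}2$ | $\max\{\frac{1+m}2,\frac{7m-1}4\}$ | $\frac{1+m}2$ |
| $1.6$ | $0.72$ | $1.08$ | $1.01$ | $0.86$ (six blocks suffice) |
| $1.7$ | $0.555$ | $0.8325$ | $0.7775$ | $0.7775$ (two blocks suffice) |

Table 1: **Depth lowers the width needed to use the full context.** Entries are exponents $\gamma$ of the width $V^{\gamma+o(1)}$, for losses within $o(\ln V)$ of the relevant entropy. The last column assumes $V^{o(1)}$-bit weights.

## 1 Introduction

A grammar describes many sentences with few rules. A network can profit from this economy only if it combines rules during its forward pass, which is commonly thought to require depth. Deep transformers can implement such computations [4, 5], but these constructions do not rule out equally small shallow networks.

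Existing lower bounds mostly exploit long inputs [6–9] or real-valued inputs [10]. A context of three tokens contains only $O(\ln V)$ bits, so communication arguments give no power of $V$. For facts stored in the weights, one layer can already have nearly optimal capacity [11].

Hernandez Moreno and Cagnetta [1] studied the role of depth on the Random Language Model (RLM) [2, 3]. In their experiments, dense grammars are acquired in two stages, first through the sibling of the predicted token and then through the rest of the context. A second block helped in the later stage at $\beta=2$ and made no difference at $\beta=6$. They suggested that one block cannot adequately represent the composition of the latent symbols, and left the question open. We prove such a limitation for their architecture on an interval of the dense phase, and determine how much width any fixed depth requires there.

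**Our Contributions.** All statements hold with high probability as $V\to\infty$.

- **One block stays on the plateau.** For $\sqrt2<\beta<\sqrt3$ and width exponents between $m$ and $3m/2$, the best one-block loss equals the sibling entropy up to $o(\ln V)$, even with arbitrary real weights.
- **Depth saves a power of $V$.** On the same interval, three blocks reach the full-context entropy, to the same accuracy, with an exponent below $3m/2$. The best exponent at fixed depth with $V^{o(1)}$-bit weights is exactly $(1+m)/2$.
- **There is no power to save for $\beta\ge2$.** One block of subpolynomial width then reaches the full-context entropy up to $o(1)$.

The lower bound combines the random-subset argument of Katz and Trevisan for locally decodable codes [12] with sign-pattern counting [13, 14], which Kozachinskiy [9] applied to transformers. The constructions borrow the storage of a table in a square weight matrix [15], Bloom filters [16] and randomised routing [17].

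## 2 Random Language Model (RLM)

**Data-Generating Process.** We use the model of [1]. Symbols lie in $[V]=\{1,\dots,V\}$, and the rule $a\to bc$ has probability

$$
\mathcal Q_a(b,c)=\frac{e^{\beta\mathcal E_{abc}}}{\sum_{b',c'}e^{\beta\mathcal E_{ab'c'}}},\qquad \mathcal E_{abc}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\ln V).
$$

A *derivation* draws a uniform root $R$ and applies three rules: $R\to Z_1Z_2$, $Z_1\to X_1X_2$ and $Z_2\to X_3X_4$. Both levels use the same tensor. Throughout, $\beta$ is fixed, and "with high probability" (w.h.p.) refers to the draw of $\mathcal E$.

**Sparsity.** For $\beta<2$, a symbol effectively uses $V^{m+o(1)}$ rules, where $m=2-\beta^2/2$ [1, 3]. The values $\beta=\sqrt2,\sqrt3,2$ correspond to $m=1,\frac12,0$. Let $H_1=H(X_4\mid X_3)$ and $H_2=H(X_4\mid X_1,X_2,X_3)$. For $\sqrt2<\beta<2$, App. A shows that w.h.p.

$$
H_1=(m+o(1))\ln V,\qquad H_2=(\max\{2m-1,0\}+o(1))\ln V. \tag{1}
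$$

The gap $H_1-H_2$ is therefore of order $\ln V$.

## 3 Width and depth at $L=2$

**Task.** The network predicts $X_4$ from the context $\xi=(X_1,X_2,X_3)$. As in [1], it has learned token and position embeddings of dimension $d$, called the *width*, followed by $K$ pre-LayerNorm residual blocks. Each block has four softmax heads and a ReLU perceptron with $4d$ hidden units. A final LayerNorm and an untied linear head with bias produce the logits. Each LayerNorm has a learned gain and shift and a fixed positive stabiliser.

A weight has *$p$ bits* if it is a multiple of $2^{-p}$ of magnitude at most $2^p$. The forward pass is exact. We normalise the population cross-entropy $\mathcal L$ as

$$
\bar{\mathcal L}=\frac{\mathcal L-H_2}{H_1-H_2},
$$

so that the plateau is at $1$ and the floor is at $0$.

**Theorem 1 (lower bounds).** *In each of the following cases, w.h.p., $\bar{\mathcal L}\ge1-o(1)$ simultaneously for all networks of width $d\le V^\gamma$.*

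*(a) $\sqrt2<\beta<\sqrt3$, there is one block, the weights are arbitrary real numbers, and $\gamma<3m/2$.*

*(b) $\sqrt2<\beta<2$, the number of blocks is fixed, the weights have $p(V)=V^{o(1)}$ bits, and $\gamma<\min\{3m/2,\,(1+m)/2\}$.*

The weights may depend on the grammar in any way. In these cases the second-stage time $t_2^*$ of [1], defined by $\bar{\mathcal L}$ crossing $1/2$, is infinite for every optimiser and batch size.

**Theorem 2 (constructions).** *Let $\sqrt2<\beta<2$ and fix $K$. W.h.p., some $K$-block network with $O(\ln V)$-bit weights and width at most $V^{\gamma_K+o(1)}$ has $\bar{\mathcal L}=o(1)$, where*

$$
\gamma_1=2m,\qquad \gamma_2=\max\Big\{\frac{1+m}2,\;3m-1\Big\},\qquad \gamma_K=\max\Big\{\frac{1+m}2,\;m+\frac{3m-1}{2K-2}\Big\}\quad(K\ge3).
$$

*Moreover, some one-block network of width at most $V^{m+o(1)}$ has $\bar{\mathcal L}\le1+o(1)$.*

**Separation and optimality.** For $\frac12<m<1$ we have $\gamma_3<3m/2$, so three blocks beat one throughout $\sqrt2<\beta<\sqrt3$. For $\frac12<m<\frac23$, that is, $\sqrt{8/3}<\beta<\sqrt3$, we also have $\gamma_2<3m/2$.

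For $\frac12\le m<1$, the exponent $\gamma_K$ equals the lower bound $(1+m)/2$ of Theorem 1(b) once $K\ge2m/(1-m)$. Two blocks already attain it when $\frac12\le m\le\frac35$.

**Theorem 3 (sparse and critical grammars).** *Let $\beta\ge2$ and $\gamma>0$. W.h.p., some one-block network with $O(\ln V)$-bit weights and width at most $V^\gamma$ has $\mathcal L\le H_2+o(1)$.*

## 4 Origin of the exponents

We describe the argument informally here. The proofs are in Apps. A–D.

Write $D\approx V^m$. The grammar has about $VD$ relevant rules and a network has $O(Vd+d^2)$ weights. Counting all of them gives only $d\gtrsim D$.

Now keep a random set of $V/\sqrt D$ tokens. Each latent symbol retains about one rule with both children in this set. The surviving sentences therefore still reveal about $VD$ root rules, while most embedding rows have become irrelevant. The remaining weights must carry this information:

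$$
\frac{V}{\sqrt D}\,d+d^2\gtrsim VD.
$$

A deeper network can use the term $d^2$. It identifies $Z_1$ in one block and reads the root rules from the matrix joining two hidden layers.

A single block has no such matrix. Its hidden units connect to input and output tokens, which removes the term $d^2$ and leaves $d\gtrsim D^{3/2}$. The exception is the final LayerNorm, whose scale depends on about $d^2$ weights. App. B eliminates this scale by a convexity argument.

## 5 Conclusions

For $\sqrt2<\beta<\sqrt3$, the advantage of depth proposed in [1] is a polynomial saving in width, and hence in the number of weights. It appears with only three tokens of context. Theorem 3 shows that the stall observed in [1] at $\beta=2$ does not reflect a polynomial width requirement.

Several questions remain open. On the separation interval, we locate the one-block exponent only between $3m/2$ and $2m$. We prove no separation for $\sqrt3\le\beta<2$, and we do not treat $\beta\le\sqrt2$, which includes the value $1.2$ used in [1]. We also do not show that gradient descent finds the networks constructed here.

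## A Structure of a typical grammar

In Apps. A–C we assume $\sqrt2<\beta<2$. We write $x\lesssim y$ for $x\le V^{o(1)}y$, with a deterministic $o(1)$ that is uniform over symbols, intervals and networks. An event is *negligible* if its probability decays faster than every power of $V$.

**Typical rules.** Write $(a,b,c)$ for the rule $a\to bc$. Call it *typical* if its symbols are distinct and $|\mathcal E_{abc}-\beta\ln V|\le(\ln V)^{2/3}$. Rules with distinct symbols are typical independently, with probability $q=V^{m-2+o(1)}$. Set

$$
D=qV^2,\qquad \ell=1+D^2/V,
$$

and let $g$ be the power of two in $[\sqrt{V/D},\,2\sqrt{V/D})$.

Let $\Gamma$ be the set of child pairs $(b,c)$ of typical rules. Let $\mathcal G$ be the set of typical rules that agree with no other typical rule in two coordinates. Any two coordinates of a rule in $\mathcal G$ thus determine the third.

**Lemma 1.** *There is a set $\mathcal D$ of derivations whose total probability is $1-o(1)$ w.h.p., such that each of them has seven distinct symbols, uses three rules of $\mathcal G$, and has probability $V^{-1-3m+o(1)}$.*

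*Proof.* Let $W_{abc}=e^{\beta\mathcal E_{abc}}V^{-\beta^2/2}$, which has mean one, and let $Y_a=V^{-2}\sum_{b,c}W_{abc}$. Tilting by $W_{abc}$ shifts the mean of $\mathcal E_{abc}$ to $\beta\ln V$ and keeps its variance. Hence atypical rules contribute $o(1)$ to $\mathbb EY_a$. Typical weights are $V^{2-m+o(1)}$, so their contribution to $Y_a$ has variance $\lesssim V^{-m}$. Thus $Y_a\to1$ in probability.

Let $\mathcal D$ consist of the derivations with distinct symbols and rules in $\mathcal G$ whose three parents satisfy $|Y_a-1|\le\delta_V$, where $\delta_V\to0$ sufficiently slowly. Such a derivation has probability $(1+o(1))V^{-7}WW'W''$, where $W,W',W''$ are the weights of its rules. This is $V^{-1-3m+o(1)}$.

Fix seven distinct symbols. Then $\mathbb E[WW'W''\mathbf 1_{\mathcal D}]$ is the probability that their derivation belongs to $\mathcal D$ when its three couplings are tilted. Under the tilt, the three rules are typical with probability $1-o(1)$. Another typical rule agrees with one of them in two coordinates with probability at most $9Vq=o(1)$. Each $Y_a$ changes by $o(1)$ in probability. The expectation therefore tends to one. Summing over the symbols shows that $\mathcal D$ has expected mass $1-o(1)$, and Markov's inequality concludes. ∎

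**Lemma 2.** *Outside a negligible event, the following hold for all choices of symbols and intervals.*

1. *A product of intervals $A\times B\times C$ contains $\lesssim1+q|A||B||C|$ typical rules.*
2. *For $c\ne c'$, there are $\lesssim\ell$ symbols $b$ with $(b,c),(b,c')\in\Gamma$.*
3. *Given $x$ and an interval $A$ with $|A|\le V/D$, there are $\lesssim1+|A|D^2/V$ pairs of typical rules $(a,z_1,z),(z,x,y)$ with $z_1\in A$.*
4. *Given $z_1,x,y$, there are $\lesssim1+gD^3/V^2$ triples of typical rules $(a,z_1,z),(z,x,y'),(z',x',y)$ with $y\notin\{z,y'\}$ and $|z-z'|<g$.*

*Proof.* Each item counts patterns of at most three distinct typical rules. If the expected number of patterns is at most $\mu$, independence gives the standard bound [18]

$$
\mathbb P(t\text{ pairwise disjoint patterns occur})\le\mu^t/t!\le(e\mu/t)^t. \tag{2}
$$

This is negligible for $t=\lceil(1+\mu)\ln^2V\rceil$, even after a union bound over the polynomially many choices. Item 1 follows.

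In items 2–4, the expectations are at most $V^3q^2$, $|A|V^3q^2$ and $2gV^4q^3$, which have the stated orders. Any one rule of a pattern determines $b$ in item 2, determines $z$ in item 3, and confines $z$ to an interval of length $2g$ in item 4. Item 1 then leaves $\lesssim1$ choices for the remaining rules. So each rule belongs to $\lesssim1$ occurring patterns. A maximal disjoint family meets every occurring pattern, so there are $\lesssim t$ patterns in all. ∎

**Lists.** Define

$$
\Lambda(z_1,x_3)=\{y:\ (z_1,z)\in\Gamma\text{ and }(z,x_3,y)\in\mathcal G\text{ for some }z\}.
$$

Set $\Lambda(\xi)=\Lambda(z_1,x_3)$ if $(z_1,x_1,x_2)\in\mathcal G$, and $\Lambda(\xi)=\emptyset$ if there is no such $z_1$. These lists have length $\lesssim\ell$ by Lemma 2(3). The *sibling lists* $\{y:(x_3,y)\in\Gamma\}$ have length $\lesssim D$. Both contain $X_4$ on $\mathcal D$.

**Proof of Eq. (1).** For the upper bounds, predict with an equal mixture of the uniform distributions on the relevant list and on $[V]$.

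For the lower bound on $H_1$, fix $t<m$. At most $V^{1+t}$ pairs satisfy $\mathbb P(x_4\mid x_3)\ge V^{-t}$. Each pair ends $\lesssim D^2$ derivations of $\mathcal D$, so these derivations have mass $\lesssim V^{t-m}$. Hence $H_1\ge(t-o(1))\ln V$.

For $H_2$, note that $\lesssim V^2D$ contexts occur in $\mathcal D$, and that each sentence has at most one derivation there. The derivations of $\mathcal D$ with $\mathbb P(x_4\mid\xi)\ge V^{-t}$ thus have mass $\lesssim V^{t+1-2m}$, which vanishes for $t<2m-1$. ∎

## B Proof of the lower bounds

Fix $\epsilon>0$ such that $2\epsilon$ is smaller than $m$ and smaller than the margin in the hypothesis on $\gamma$. In case (a), also require $2\epsilon<2m-1$. We show that w.h.p. every admissible network has $\mathcal L\ge(m-2\epsilon)\ln V$. Since $\epsilon$ can be arbitrarily small, Theorem 1 then follows from Eq. (1).

**Windows and selectors.** Put $\kappa=\lceil V^{1-m+\epsilon/2}\rceil$ and $J=\lceil V^{\epsilon/4}\rceil$. Let $k$ be the largest multiple of $\kappa$ not exceeding $V/\sqrt D$. Then $k=V^{1-m/2+o(1)}$ and $\kappa/k\to0$.

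A *window* is a set $S$ of $k$ tokens, partitioned into *cells* of size $\kappa$. A *selector* chooses, for each context in $S^3$, at most $2J$ tokens from each cell. It *catches* a derivation of $\mathcal D$ if the four tokens lie in $S$, $z_1\notin S$, and $x_4$ is chosen for the context $(x_1,x_2,x_3)$.

**Lemma 3.** *Fix a window and a family of at most $\exp(V^{1+m-\epsilon})$ selectors, both independent of the grammar. Outside a negligible event, every selector in the family catches $\lesssim V^{1+m-\epsilon/4}$ derivations.*

*Proof.* Call a rule *inner* if both its children lie in $S$, and condition on the couplings of all inner rules. Since $qk^2\le1$ and $qV\le1$, Eq. (2) lets us assume that each parent and each child pair has $\lesssim1$ typical inner rules.

There are then $\lesssim Vk$ contexts in $S^3$ with $(x_1,x_2)\in\Gamma$. A given selector completes them to

$$
\lesssim Vk\cdot Jk/\kappa\lesssim V^{2-\epsilon/4}
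$$

sentences. Let $\Pi$ be the set of pairs $(z_1,z_2)$, with $z_1\notin S$, that generate one of these sentences by typical rules. Then $|\Pi|\lesssim V^{2-\epsilon/4}$, and $\Pi$ depends on the grammar only through the inner rules.

The rules $(r,z_1,z_2)$ with $(z_1,z_2)\in\Pi$ are not inner. They remain independent, and the expected number of typical ones is $\mu\le qV|\Pi|\lesssim V^{1+m-\epsilon/4}$. By Eq. (2), their number exceeds $e^2\mu+V^{1+m-\epsilon/4}$ with probability at most $\exp(-V^{1+m-\epsilon/4})$. This remains negligible after a union bound over the family. Finally, each such rule is the root rule of $\lesssim1$ caught derivations. ∎

**Selectors in case (b).** Choose the token of largest logit in each cell, breaking ties by index. This choice depends only on the embedding rows, head rows and biases of the tokens in $S$, and on $O(Kd^2)$ other weights. The number of possible selectors has logarithm $\lesssim kd+d^2\lesssim V^{1+m-2\epsilon}$, so Lemma 3 applies.

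**Selectors in case (a).** Let $\mathbf v$ be the residual vector at the last position after attention, and let $\tau>0$ be its LayerNorm denominator. After absorbing centring, gains and shifts into the weights, the logit of a token $y$ is $\lambda F(y)+\rho(y)$, where

$$
F(y)=\langle\mathbf u_y,\mathbf v\rangle+\sum_{j=1}^{4d}\langle\mathbf u_y,\mathbf o_j\rangle\,\mathrm{ReLU}\Big(\frac{\langle\mathbf w_j,\mathbf v\rangle}{\tau}+\theta_j\Big).
$$

The bias $\rho(y)$ does not depend on the context. The factor $\lambda>0$ comes from the final LayerNorm, and we allow it to be an arbitrary function of the context. By continuity of the loss, we may assume that the values $\rho(y)$ are distinct.

Order the vocabulary by $\rho$ and cut it into $J$ consecutive *bands* of size at most $\lceil V/J\rceil$. For a given context, represent each token $y$ of a cell by the point $(\rho(y),F(y))$. Call $y$ a *peak* unless its point lies strictly below a segment joining two other points of the cell. The selector chooses the first and the last peak of each band in each cell. This rule does not involve $\lambda$.

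**Lemma 4.** *Suppose that $y^*$ has strictly the largest logit in its cell, and that a token $y^0$ with the largest logit among the others lies in a different band. Then $y^*$ is selected.*

*Proof.* The logit is an affine function of $(\rho,F)$ that increases with $F$, so its maximiser $y^*$ is a peak. A token of the cell strictly between $y^*$ and $y^0$ in the order has logit at most that of $y^0$. This is less than every strict convex combination of the two logits, so the token lies strictly below the segment from $y^*$ to $y^0$. Hence the band of $y^*$ has no further peak on the side of $y^0$. ∎

**Lemma 5.** *On a fixed window, one-block networks of width $d\le V^\gamma$ induce at most $V^{O(k^2+kd)}$ selectors.*

*Proof.* We use Warren's theorem in the form given in [13, 14]: $N\ge n$ real polynomials of degree at most $\delta$ in $n$ variables realise at most $(8e\delta N/n)^n$ sign vectors in $\{-,0,+\}^N$.

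The vector $\mathbf v$ is the embedding at position three plus twelve weighted value vectors, one for each head and position. Each of these thirteen vectors depends on a single token, so on $S^3$ they come from a list of $13k$ vectors. Treat the following quantities as free real variables:

- the exponentiated attention scores, one for each head, position $i$ and pair $(x_i,x_3)\in S^2$;
- the Gram matrix of the listed vectors after centring;
- the inner products of the listed vectors with every $\mathbf w_j$ and every $\mathbf u_y$, $y\in S$;
- the numbers $\langle\mathbf u_y,\mathbf o_j\rangle$, $\theta_j$ and $\rho(y)$, for $y\in S$.

There are $n=O(k^2+kd)$ variables. For each context, let $\Sigma>0$ be the product of the four softmax denominators. Then $P=\Sigma^2\tau^2$ is a polynomial of bounded degree in the variables, and it is positive for every network.

Each pre-activation, multiplied by $\sqrt P$, has the form $P_1+P_2\sqrt P$ with polynomials $P_1,P_2$ of bounded degree. Its sign is determined by the signs of $P_1$, $P_2$ and $P_1^2-P_2^2P$. Warren's theorem therefore leaves $V^{O(n)}$ activation patterns on $S^3$.

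Fix one pattern. Now $\Sigma\sqrt P\,F(y)$ also has the form $P_1+P_2\sqrt P$. The peaks are determined by the order of the $\rho(y)$ and the orientations of all triples of points. Each orientation is the sign of a determinant linear in $F$, so the same argument leaves $V^{O(n)}$ possibilities. Finally, there are at most $J^k$ assignments of the tokens of $S$ to bands. ∎

In case (a), $k^2+kd\lesssim V^{1+m-2\epsilon}$, so Lemma 3 applies again. To use Lemma 4, we need to know that the context cannot predict the band of $X_4$.

**Lemma 6.** *Let $m>1/2$. W.h.p., $\mathbb P(X_4\in\mathcal B(\xi))=o(1)$ uniformly over all partitions into bands and all maps $\mathcal B$ from contexts to bands.*

*Proof.* Let $N(z_1,x_3,\mathcal B)=|\Lambda(z_1,x_3)\cap\mathcal B|$. The sum of $N^2$ over its three arguments counts pairs of rules $(z,x_3,y),(z',x_3,y')\in\mathcal G$ with $y,y'$ in one band, together with a symbol $z_1$ such that $(z_1,z),(z_1,z')\in\Gamma$.

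Equal rules contribute $\lesssim VD\cdot D$. For different rules we have $y\ne y'$ and $z\ne z'$. There are $\lesssim V^2/J$ choices of $(y,y')$, and then $\lesssim D^2/V$ choices of $x_3$ by Lemma 2(2). These determine $z$ and $z'$, which leave $\lesssim D^2/V$ choices of $z_1$. Thus $\sum N^2\lesssim VD^2+D^4/J$.

Each $z_1$ has $\lesssim D$ typical rules. By Cauchy–Schwarz, the number of derivations of $\mathcal D$ with $x_4\in\mathcal B(\xi)$ is

$$
\lesssim D\sum_{z_1,x_3}\max_{\mathcal B}N\le DV\Big(\sum N^2\Big)^{1/2}\lesssim VD^3\Big(\frac V{D^2}+\frac1J\Big)^{1/2}.
$$

The last factor is polynomially small, so Lemma 1 concludes. ∎

**Proof of Theorem 1.** For each window, apply Lemma 3 to the family of all selectors that admissible networks can induce. By Markov's inequality, w.h.p. its conclusion fails on at most a fraction $V^{-7}$ of the windows. There are only $V^7$ derivations. Hence every admissible network catches, on average over a uniform window,

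$$
\lesssim V^{1+m-\epsilon/4} \tag{3}
$$

derivations. Fix a grammar with this property that also satisfies Lemma 1 and, in case (a), Lemma 6.

Suppose that some network has $\mathcal L<(m-2\epsilon)\ln V$. By Markov's inequality, with probability at least $\epsilon$ it assigns probability at least $V^{-(m-\epsilon)}$ to $X_4$. On this event, at most $V^{m-\epsilon}$ tokens have a logit as large as that of $X_4$.

Take a derivation of $\mathcal D$. A uniform window contains its four tokens with probability $(1+o(1))(k/V)^4$. Condition on this event. Then $z_1\notin S$ with probability $1-o(1)$. Since $\kappa/k\to0$, the set $U$ of the other tokens in the cell of $x_4$ is within $o(1)$ in total variation of a uniform $(\kappa-1)$-subset of $[V]$. We may therefore take $U$ to be such a subset, independent of the derivation.

The set $U$ meets any given $V^{m-\epsilon}$ tokens with probability at most $\kappa V^{m-\epsilon-1}=o(1)$. So $X_4$ has strictly the largest logit in its cell with probability at least $\epsilon-o(1)$. In case (b), it is then selected. In case (a), for each fixed $U$, the band of the best token of $U$ is a function of the context. By Lemmas 6 and 4, $X_4$ is again selected with probability at least $\epsilon-o(1)$.

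The caught derivations thus have average mass at least $(\epsilon-o(1))(k/V)^4=V^{-2m+o(1)}$. Each has mass $V^{-1-3m+o(1)}$, so their average number is at least $V^{1+m-o(1)}$. This contradicts Eq. (3). ∎

## C Constructions for dense grammars

**Circuits.** In a *circuit*, each input token stores a vector of integers, which may depend on its position and includes its own name. A *gate* outputs $v\,\mathbf 1\{t_1=t_2=t_3=0\}$, where $v$ and the $t_i$ are integer affine functions of the stored numbers and of gates in earlier layers. We say that the gate *releases* $v$ when its equalities hold. The logits are affine functions of the stored numbers and gates.

All coefficients and values are bounded by a fixed power of $V$. The *size* is the number of stored coordinates plus the number of gates. Unused storage slots hold zeros.

**Lemma 7.** *For fixed $K$, a circuit with $K$ layers and size $n\le V^{O(1)}$ is computed, with error at most $1/V$ in each logit, by a $K$-block network of width $O(n)$ with $O(\ln V)$-bit weights.*

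*Proof.* Take an integer $M\le V^{O(1)}$ exceeding twice every $|v|$ and $|t_i|$, and put $t=t_1+Mt_2+M^2t_3$. The gate equals $v\mathbf 1\{t\ge0\}-v\mathbf 1\{t-1\ge0\}$, and

$$
v\mathbf 1\{t\ge0\}=\mathrm{ReLU}(v+M(2t+1))-\mathrm{ReLU}(M(2t+1)).
$$

So a gate costs four hidden units.

Store each number in the residual stream together with its negative, so that the mean is zero. The token embedding holds the token's vectors for all three positions. The position embedding holds a position indicator and a large constant $\Omega$. With gain $\Omega\sqrt{2/d}$ and zero shift, each LayerNorm multiplies its input by $1+O(V^{O(1)}/\Omega^2)$. Reading the constant with weight $1/\Omega$ supplies biases.

In the first block, two heads attend to positions one and two with score gap at least $\Omega$, and copy the relevant vectors into fresh coordinates. All other attention outputs are zero. The perceptron of block $j$ writes layer $j$ into fresh coordinates.

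Errors are amplified by at most a power of $V$ independent of $\Omega$. It suffices to take $\Omega$ to be a large power of $V$, and then to round the weights to $O(\ln V)$ bits. ∎

**Reading out a list.** The next lemma turns hashed lists into logits.

**Lemma 8.** *Consider lists $\Lambda(\xi)$ of length at most $\ell_0$ that contain $X_4$ with probability $1-o(1)$. Let each set $C(\xi,y)\subseteq\Lambda(\xi)$ have at most $T/\ln V$ elements and contain $y$ whenever $y\in\Lambda(\xi)$. For a map $h:[V]\to[T]$, set*

$$
f_h(\xi,y)=\#\{y'\in C(\xi,y):h(y')=h(y)\}.
$$

*Take as logits the sum of $f_h$ over $\nu=\lceil\ln V\rceil$ independent uniform maps. With probability at least $1/2$, the loss is at most $\ln\ell_0+o(\ln V)$.*

*Proof.* The logit of $y$ is $\nu\mathbf 1\{y\in\Lambda(\xi)\}+N$. Given the hashes of $y$, the variable $N$ is a sum of independent indicators with mean at most $2$, so $\mathbb Ee^N\le e^4$. Averaged over contexts and maps, the softmax denominator is at most $e^4(\ell_0e^\nu+V)\le2e^4\ell_0e^\nu$. Apply Markov's inequality over the maps and Jensen's inequality over the contexts. With probability at least $1/2$,

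$$
\mathcal L\le\ln(4e^4\ell_0)+\nu\,\mathbb P(X_4\notin\Lambda(\xi)).\qquad\blacksquare
$$

Fix a grammar satisfying Lemmas 1 and 2. By Eq. (1) and Lemmas 7 and 8, it remains to compute one $f_h$ with a circuit of the size claimed in Theorem 2. The $\nu$ copies run in parallel. Unless stated otherwise, $C(\xi,y)=\Lambda(\xi)$. The *rules of a token* are the rules of $\mathcal G$ having it as left child.

**The sibling entropy.** Use the sibling lists, with $T\lesssim D$. The token $x_3$ stores how many members of its list have each hash value, and the head reads the count at $h(y)$. The size is $\lesssim D$.

All remaining constructions use the lists $\Lambda(\xi)$ of App. A.

**One block.** Take $T\lesssim\ell$ and cut $[V]$ into intervals $A$ of length $\lceil V/D^2\rceil$. For each $A$, the token $x_1$ stores its $\lesssim1$ rules with parent in $A$. The token $x_3$ stores each $z_1\in A$ for which $\Lambda(z_1,x_3)$ is nonempty, together with the $T$ hash counts of that list. There are $\lesssim1$ such symbols, trivially if $|A|=1$ and by Lemma 2(3) otherwise.

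For each $A$, stored rule, stored symbol and hash value, a gate releases the count if the rule has right child $x_2$ and has that symbol as parent. Summing the gates at hash value $h(y)$ gives $f_h$. The size is $\lesssim\min\{V,D^2\}\,\ell\lesssim D^2$.

**Looking up the root rules.** The deeper circuits share the form of their first two layers. Cut $[V]$ into $\lesssim\sqrt{VD}$ intervals of length $g$. By Lemma 2(1), a token has $\lesssim1$ rules with parent in any one interval, and a product $A\times B$ of two intervals contains $\lesssim1$ pairs of $\Gamma$.

The token $x_1$ stores its rules by interval of the parent. Layer one compares their right children with $x_2$, releasing both $1$ and the parent on a match. Sums of these gates give $z_1$ and every indicator $\mathbf 1\{z_1\in A\}$. All are zero if there is no match.

Let $e_i(A,B)\in\mathbb Z^2$ be the $i$-th pair of $\Gamma\cap(A\times B)$, or zero if there is none. Then

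$$
e_i(B)=\sum_A\mathbf 1\{z_1\in A\}\,e_i(A,B)
$$

is a linear function of layer one.

The token $x_3$ also stores its rules $(z,x_3,y')$ by interval $B\ni z$, each with a nonzero *label* specified below. Layer two has a gate for each $B$, index $i$, rule slot of $B$ and possible label. The gate releases $1$ if $e_i(B)=(z_1,z)$ and the stored rule has that label.

Each $y'\in\Lambda(\xi)$ activates exactly one gate, and no other gate is active. With $T'$ possible labels per interval, the size is $\lesssim T'\sqrt{VD}$.

**Two blocks.** Use the label $h(y')$. The output for $y$ sums the gates with label $h(y)$, over those intervals $B$ that contain the parent of some rule of $\mathcal G$ with right child $y$.

This is $f_h$, where $C(\xi,y)$ consists of the $y'\in\Lambda(\xi)$ whose parent $z$ lies in such an interval. At most two members have $y'=y$ or $z=y$, and Lemma 2(4) bounds the number of others. We can therefore take $T\lesssim1+gD^3/V^2$. The size is $\lesssim\sqrt{VD}+D^3/V\lesssim V^{\gamma_2}$.

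**Three or more blocks.** Here the hash is applied one digit at a time. Choose powers of two $T_2,\dots,T_K$ whose product $T\lesssim\ell$ is large enough for Lemma 8, with

$$
T_2\lesssim V^{\gamma_K}/\sqrt{VD},\qquad T_j\lesssim V^{\gamma_K}/D\quad(j\ge3).
$$

This is possible because the exponents on the right are nonnegative, and their sum is $(K-1)\gamma_K-\frac{1+m}2-(K-2)m\ge2m-1$. Write $h=(h_2,\dots,h_K)$ with $h_j\in[T_j]$, and put $T_{\le j}=T_2\cdots T_j$.

For each level $j$, cut $[V]$ into intervals of length $g^2T_{\le j}$. These partitions are nested. The level-$j$ *address* of a rule $(z,x_3,y')$ consists of the interval containing $z$ and the digits $h_2(y'),\dots,h_j(y')$. Each level has at most $V/g^2+T\lesssim D$ addresses.

By Lemma 2(1), $x_3$ has $\lesssim T_{\le j}$ rules with parent in a level-$j$ interval. Their right children are distinct, so their hashes are independent. By Eq. (2), outside a negligible event over the maps, every token has $\lesssim1$ rules at every address. Choose maps that satisfy this and the conclusion of Lemma 8.

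Give each address $\lesssim1$ *ports*, so that each rule of $x_3$ has its own port at every level. Use the level-two port as the label in layer two. There are $\lesssim T_2$ possible labels per interval $B$. Sums of layer-two gates now give one bit per port, which is $1$ exactly when the port holds a rule with $y'\in\Lambda(\xi)$.

A rule at a given level-$(j-1)$ port has $\lesssim T_j$ possible level-$j$ ports, and $x_3$ stores which one it uses. Layer $j$ has one gate for each possible transition. The gate releases the bit if its transition is the stored one. This layer has size $\lesssim DT_j$.

The output for $y$ sums the bits at the level-$K$ ports with digits $h(y)$, and so equals $f_h$. The total size is $\lesssim V^{\gamma_K}$, which completes the proof of Theorem 2. ∎

## D One block in the sparse phase

**Heavy rules.** Let $\beta\ge2$ and fix a small $\epsilon>0$. Call a rule *heavy* if $\mathcal E_{abc}\ge(2-\epsilon)\ln V$, which has probability at most $V^{-2+2\epsilon}$. By Eq. (2), w.h.p. each symbol occurs in each coordinate of at most $V^{3\epsilon}$ heavy rules. Each value of $x_3$ then belongs to at most $N=V^{9\epsilon}$ derivations made of heavy rules.

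Let $\delta_a$ be the $\mathcal Q_a$-mass of the rules that are not heavy. It is nonincreasing in $\beta$, so we bound it at $\beta=2$. Gaussian tilting shows that its numerator has mean at most $V^{4-\epsilon^2/2}$. Outside a negligible event, one of the $V^2$ couplings of $a$ exceeds $(2-\epsilon^2/8)\ln V$, and the denominator is then at least $V^{4-\epsilon^2/4}$. Hence $\mathbb E\delta_a\le2V^{-\epsilon^2/4}$.

Distinct parents have independent couplings. Averaged over grammars, $Z_i=R$ with probability $1/V$, so $\mathbb E\delta_{Z_i}\le\mathbb E\delta_a+1/V$. By Markov's inequality, w.h.p. the sentences without a heavy derivation have mass $o(1/\ln V)$.

**Target logits.** Retain the sentences that have a heavy derivation and satisfy $\mathbb P(y\mid\xi)\ge V^{-2}$. The second condition removes mass at most $1/V$. Put $f(\xi,y)=\ln(V^2\,\mathbb P(y\mid\xi))$ on retained sentences, and $f=0$ elsewhere. Then $0\le f\le2\ln V$, and the softmax denominator is at most $V^2+V$. The loss of $f$ is at most

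$$
H_2+\ln(1+1/V)+o(1/\ln V)\cdot\ln(V^2+V)=H_2+o(1).
$$

**The circuit.** Random signs and Hoeffding's inequality provide unit vectors $\mathbf u_y$, in dimension $O(N^4\ln V)$, whose pairwise inner products have magnitude at most $N^{-2}$. For each of its at most $N$ retained contexts, $x_3$ stores the pair $(x_1,x_2)$ and the vector $\sum_yf(\xi,y)\mathbf u_y$, rounded in units of $V^{-2}$.

One layer of gates releases the vector whose stored pair matches the input, and the head takes its inner product with $\mathbf u_y$. Every logit is within $2\ln V/N+o(1)=o(1)$ of $f$, so the loss remains $H_2+o(1)$. The size is $O(N^5\ln V)$. Taking $45\epsilon<\gamma$ and applying Lemma 7 proves Theorem 3. ∎
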